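# Why Rules are Complex, from One Identity: Short Proofs of the Buchman–Poole Expressiveness Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short proofs of two theorems of Buchman and Poole on relational probabilistic logic programs (PLPs) with fixed populations and without negations, constants or auxiliary predicates. The first says that real-valued PLPs cannot represent, or even approximate, some positive exchangeable distributions. The second says that complex-valued PLPs in broadcast canonical form represent almost all of them. After a change of parameters, both follow from one identity, of a kind familiar from epidemic models. Over the reals, one instance of the identity is a sum of squares, and the first theorem follows from a single inequality. Over the complex numbers, the identity can always be solved, and the solution gives a program whenever the distribution lies off one algebraic hypersurface.

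## 1 INTRODUCTION

A probabilistic logic program includes each of its rules independently, with a given probability, and so defines a distribution over what can be derived. ICL (Poole, 1997) and ProbLog (De Raedt et al., 2007) are built on this idea. A basic question about such a language is which distributions it can represent.

Buchman & Poole (2017a) found that relational PLPs gain expressiveness when rule probabilities may be negative. Buchman & Poole (2017b) then proved that even arbitrary real values are insufficient (their Theorem 2), while complex values almost always suffice (their Theorem 5). Their proofs, the only ones we know of, compute probabilities by a recursion over subprograms and analyze backtracking solvers that invert it. For the negative result, they run a solver on a selected distribution, evaluate two branches numerically, and appeal to the continuity of the roots.

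In this paper, we prove both theorems at full strength from one identity (Lemma 1):

$$\sum_{J\subseteq I}\mathrm P(J)\,w_J^{\,|V\setminus I|}=1 .$$

Here $V$ is the set of ground atoms, $I\subsetneq V$, and $1/w_J$ is the probability that no rule derives a given new atom from $J$ in one step. The identity uses the **target probabilities as its coefficients**, so they are known and positive, and no subprogram has to be evaluated. In particular, we prove the negative result by bounding the parameters, without solving for them. Table 1 compares the proofs. As a by-product, we show that over a single unary predicate, complex PLPs represent *every* positive exchangeable distribution, which Buchman & Poole (2017b, Section 4.1) left open.

Table 1: Ingredients of the proofs

| | Buchman & Poole (2017b) | This paper |
|---|---|---|
| Semantics | recursion over interpretations and subprograms | one identity (Lemma 1) |
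| Real case | solver run, two numerical branches, continuity of roots | one explicit inequality (Thm 1) |
| Complex case | backtracking solver, with polynomial constraints on the parameters | successive roots, with one polynomial constraint on the distribution (Thm 2) |

Several ideas come from earlier work. Buchman & Poole (2017b) identified the four-individual setting and the role of an even exponent, and they ordered the equations by the size of the interpretation. The case $J=I$ of Equation (2) below is the factorization in their Theorem 1. Restricting to a subpopulation and dividing by escape probabilities is the classical route to the triangular final-size equations for epidemics (Ball, 1986; see also Lefèvre & Picard, 1990, and Britton, 2009), and Lemma 1 adapts it to rules. The product over roots in Section 5 is the classical norm, or resultant, construction. We prove what we use from these sources. Kuželka (2020) studied complex weights in Markov logic networks, under a different notion of expressiveness.

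## 2 PROGRAMS

We use the setting of Buchman & Poole (2017b). Fix finitely many predicates and finite populations, and let $V$ be the set of ground atoms. An **interpretation** is the set $I\subseteq V$ of atoms that are true.

A **PLP** is a finite set of rules $p: head\leftarrow body$ over these predicates, where $head$ is an atom and $body$ is a possibly empty conjunction of atoms. There are no negations or constants, and distinct logical variables denote distinct individuals. We identify a PLP $R$ with its grounding, and a ground body with its set of atoms.

### 2.1 REAL AND COMPLEX PROBABILITIES

A **deterministic program realization (DPR)** of $R$ is a subset of its ground rules. Its weight is the product of $p$ over the rules it contains and $1-p$ over the rules it omits. Its **least model** is the set of atoms reached from $\emptyset$ by forward chaining. We write $\mathrm P^R(I)$ for the total weight of the DPRs with least model $I$, and say that $R$ **represents** $\mathrm P$ if $\mathrm P^R=\mathrm P$.

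The weights sum to 1, and conditions on disjoint sets of rules have weights that multiply. Both facts are polynomial identities, so they hold for all real or complex values of the $p$'s.

### 2.2 EXPRESSIVENESS

Two interpretations are in the same **class** if permuting individuals within their populations takes one to the other. Such permutations preserve every PLP. We therefore consider only **exchangeable** distributions, those that are constant on classes. In the propositional case, each class has one member.

An exchangeable distribution has $D$ **coordinates** $\mathrm P(I)$, one for each class of proper subsets $I\subsetneq V$. The **positive** distributions, which give every interpretation a positive probability, form the interior of a simplex in $\mathbb R^D$.

A language is **almost-fully expressive** if the distributions it misses are confined to hypersurfaces, of measure zero in this simplex. Otherwise it is **partially expressive**. Thus a language that misses a nonempty open set is partially expressive. A language that misses, among positive distributions, only zeros of a nonzero polynomial is almost-fully expressive.

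## 3 THE IDENTITY

For $J\subsetneq V$ and $v\notin J$, consider the product of $1-p$ over all ground rules with head $v$ and body contained in $J$. This is the weight of the event that none of these rules appears. We call $R$ **uniform** if, for each $J$, the product is the same for all $v\notin J$. We then denote it by $q_J$.

**Lemma 1.** *Let $R$ be a uniform PLP and $\mathrm P$ a positive distribution. Then $R$ represents $\mathrm P$ if and only if all $q_J$ are nonzero and their reciprocals $w_J=1/q_J$ satisfy*

$$\sum_{J\subseteq I}\mathrm P(J)\,w_J^{\,|V\setminus I|}=1\qquad\text{for all } I\subsetneq V. \tag{1}$$

*Proof.* Fix $I\subsetneq V$, and let $R'$ consist of the rules with heads in $I$. A DPR has least model $J\subseteq I$ exactly when

- (a) its part in $R'$ has least model $J$, and
- (b) it has no rule with head outside $I$ and body contained in $J$.

Indeed, (b) is necessary, and under (b) no rule outside $R'$ can fire while forward chaining stays within $J$. The two conditions concern disjoint sets of rules, so

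$$\mathrm P^R(J)=\mathrm P^{R'}(J)\,q_J^{\,|V\setminus I|}. \tag{2}$$

If $\mathrm P^R$ is positive, the case $J=I$ shows that $q_I\ne0$. Whenever all $q_J$ are nonzero, we may divide (2) by $q_J^{|V\setminus I|}$ and sum over $J\subseteq I$. The result is 1, since $R'$ derives only atoms of $I$. Hence $\mathrm P^R$ satisfies (1), which proves "only if".

Conversely, (1) determines the value at $I$ from the values at its proper subsets. If $\mathrm P$ also satisfies (1), it therefore agrees with $\mathrm P^R$ at every $I\subsetneq V$. They agree at $V$ because both sum to 1. □

## 4 REAL-VALUED PLPS OVER $\{A(X)\}$

Suppose there is a single unary predicate, $A(X)$. Every PLP is then uniform, whatever rules it has, because swapping two individuals outside $J$ preserves both $J$ and the program. By symmetry, $\mathrm P(J)$ and $w_J$ depend only on $k=|J|$, so we write $\mathrm P_k$ and $w_k$.

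**Theorem 1** (Buchman & Poole, 2017b, Theorem 2, with an explicit region). *PLPs with arbitrary real rule probabilities are only partially expressive, even for fixed populations. Specifically, over $\{A(X)\}$ with four individuals, no positive exchangeable distribution with*

$$\mathrm P_0<\tfrac1{256}\qquad\text{and}\qquad \mathrm P_1>\tfrac29 \tag{3}$$

*can be represented, or approximated to arbitrary accuracy, by such PLPs.*

*Proof.* If a real-valued PLP represents a positive $\mathrm P$, then (1) for $|I|=0,1,2$ gives real numbers with

$$
\begin{aligned}
\mathrm P_0w_0^4&=1,\\
\mathrm P_0w_0^3+\mathrm P_1w_1^3&=1,\\
\mathrm P_0w_0^2+2\mathrm P_1w_1^2+\mathrm P_2w_2^2&=1.
\end{aligned}
$$

The first equation gives $|w_0|=\mathrm P_0^{-1/4}$. The third is a sum of nonnegative terms, so $|w_1|\le(2\mathrm P_1)^{-1/2}$. The second then gives

$$1\le \mathrm P_0^{1/4}+(8\mathrm P_1)^{-1/2}.$$

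Under (3), the right side is less than $\frac14+\frac34=1$, a contradiction.

The positive distributions satisfying (3) form an open set, so none is a limit of representable ones. The set is nonempty: give probability $0.247$ to each of the four singletons, and $0.001$ to each of the other twelve interpretations. □

## 5 COMPLEX-VALUED BCF PLPS

We return to arbitrary predicates and populations. A program in **Broadcast Canonical Form (BCF)** (Buchman & Poole, 2017b) has one parameter $p_s\ne1$ for each class of bodies $s\subsetneq V$, with $p_s=0$ for an unused body. Its grounding contains the rule $p_s:v\leftarrow s$ once for every $s\subsetneq V$ and $v\notin s$. Rules with $v\in s$ have no effect and are omitted.

A BCF PLP is uniform, with

$$1/w_J=\prod_{s\subseteq J}(1-p_s). \tag{4}$$

Given nonzero numbers $w_J$, one per class, (4) determines each $1-p_J$ by induction on $|J|$. The resulting values are nonzero and constant on classes. By Lemma 1, the BCF representations of a positive exchangeable $\mathrm P$ thus correspond one-to-one to the **solutions of (1) with no zero entry**, where there is one unknown per class.

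**Theorem 2** (Buchman & Poole, 2017b, Theorem 5). *Fix the predicates and populations, and allow complex rule probabilities.*

1. *BCF PLPs represent every positive exchangeable distribution outside the zero set of one nonzero polynomial. They are therefore almost-fully expressive.*
2. *Each positive exchangeable distribution has only finitely many BCF representations.*
3. *At most one of these has all its parameters real and below 1.*

*Proof.* Put $m_I=|V\setminus I|$, and rewrite (1) as

$$w_I^{\,m_I}=f_I,\qquad\text{where}\quad f_I=\frac1{\mathrm P(I)}\Big(1-\sum_{J\subsetneq I}\mathrm P(J)\,w_J^{\,m_I}\Big). \tag{5}$$

Sets in the same class give the same equation, so there are $D$ equations in $D$ unknowns. Order them by $|I|$. Then $f_I$ involves only earlier unknowns, and the solutions are obtained by choosing an $m_I$-th root at each step.

Solutions therefore exist and are finite in number, which proves Part 2. At most one root is positive at each step, and by (4), real parameters below 1 make every $w_I$ positive. This proves Part 3.

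For Part 1, let $N(\mathrm P)$ be the product of all entries of all solutions, counting roots with multiplicity. If $N(\mathrm P)\neq0$, then $\mathrm P$ is representable. We establish two facts about $N$.

*$N$ is a polynomial in the coordinates and their reciprocals.* For any polynomial $g$, the product $\prod_{\zeta^m=1}g(\zeta w)$ is unchanged when $w$ is multiplied by an $m$-th root of unity, so it is a polynomial in $w^m$. The product of $g$ over the roots of $w^m=f$ is thus a polynomial in $f$ and the coefficients of $g$. Start with the product of the $D$ unknowns, and apply this to each unknown in turn, from last to first. Each step eliminates one unknown, and what remains is $N$, in the stated form.

*$N$ is not identically zero.* Otherwise, take a sequence of positive exchangeable distributions tending to the point mass on $V$, and for each one a solution with a zero entry. We show by induction on $|I|$ that $\mathrm P(I)w_I^{m_I}\to1$, which forces $|w_I|\to\infty$ because $\mathrm P(I)\to0$. By the induction hypothesis, each term of (1) with $J\subsetneq I$ satisfies

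$$\mathrm P(J)\,w_J^{\,m_I}=\frac{\mathrm P(J)\,w_J^{\,m_J}}{w_J^{\,|I\setminus J|}}\longrightarrow0,$$

so the term with $J=I$ tends to 1, as required. All entries are therefore eventually nonzero, a contradiction.

Multiplying $N$ by a monomial to clear its denominators gives the polynomial in Part 1. □

Theorem 2 includes the propositional case (Buchman & Poole, 2017b, Theorem 4). The next observation is not needed for either theorem. It shows that over $\{A(X)\}$, no positive distribution has to be excluded.

**Proposition 1.** *For every population size $n\ge 1$, every positive exchangeable distribution over $\{A(X)\}$ is represented by a complex-valued BCF PLP.*

*Proof.* Here (5) reads $w_k^{n-k}=f_k$ for $0\le k<n$, and $f_0=1/\mathrm P_0\neq0$. Suppose the earlier choices give $f_k\ne0$, where $k\le n-2$. The $n-k\ge2$ choices of $w_k$ give distinct values of $w_k^{n-k-1}=f_k/w_k$, and hence distinct values of $f_{k+1}$. Choose one with $f_{k+1}\neq0$. Continuing in this way makes every $f_k$, and so every $w_k$, nonzero. □

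**Example 1.** *Let $n=3$ and $(\mathrm P_0,\dots,\mathrm P_3)=(\frac1{27},\frac8{27},\frac1{54},\frac1{54})$. Taking $w_0=3$ gives $w_1=\pm\frac32$. The positive root gives $w_2=0$, and the negative root gives $w_2=96$. By (4), the latter yields the rule probabilities $\frac23$, $3$ and $\frac{127}{128}$ for bodies of size 0, 1 and 2. This is the program in Example 2 of Buchman & Poole (2017b).*

## 6 CONCLUSIONS

In the reciprocal parameters $w_J$, a uniform PLP represents a positive distribution exactly when certain weighted power sums equal 1. This accounts for both theorems of Buchman & Poole (2017b). Over the reals, the even power sums bound the parameters, and the bounds can leave an odd power sum unable to reach 1. Over the complex numbers, every equation has a root, and the only obstacle is a root equal to zero.

Proposition 1 removes that obstacle for one unary predicate. We have not settled whether it can be removed for arbitrary predicates.
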